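# The Exact Lower Bound to the ESO Bandwidth of Critically Damped ADRC without Velocity Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear active disturbance rejection control (ADRC) of scalar second-order systems with known input gain. The uncertainty is the sum of a globally Lipschitz function of the state and a convergent disturbance. Zhong, Huang and Guo gave a sufficient lower bound to the bandwidth of the extended state observer (ESO), assuming that the velocity is measured. We remove this assumption. For a critically damped feedback law, with either the reduced-order or the full-order ESO driven by the position alone, we prove that global tracking holds for the whole uncertainty class if and only if one explicit polynomial is Hurwitz. This gives the smallest possible lower bound to the ESO bandwidth, and an exact tuning rule for the equivalent filtered proportional-integral-derivative (PID) controllers. For arbitrary positive feedback gains, we give an explicit bound which is asymptotically sharp as the Lipschitz constants grow. The proofs rest on a sharp integral inequality for Lipschitz functions of a signal and its derivative.

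## 1 Introduction

PID control and Han's ADRC [2] both regulate a plant without a detailed model. A basic question for either is how large the gains must be for a given amount of uncertainty. Zhong, Huang and Guo [1] showed that ADRC with a first-order ESO is a PID controller. From the PID gain regions of [3, 4], they derived a number $\omega_o^*$ such that every ESO bandwidth above $\omega_o^*$ gives global asymptotic tracking [1, Theorem 1]. This bound is only sufficient, and the controller needs the exact velocity.

The first limitation is now well understood. Yao [5] enlarged the sufficient PID region, and Zhao [6] found the exact region for a class of multivariable plants. The closest result to ours is due to Zhao, Zhu and Guo [7]. For scalar autonomous plants and constant references, they proved that an ideal PID controller regulates the whole class if and only if it regulates one linear member. Their theorem allows one-sided derivative bounds and nonaffine inputs.

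These results still use the exact velocity. Standard linear ADRC [8] measures only the position, and it corresponds to a PID controller with a low-pass filter [9]. Sufficient stability conditions for observer-based loops have been obtained by high-gain and Popov-type arguments, for example in [10, 11], but we know of no exact bandwidth bound for the nonlinear class of [1]. The closed loop has order four or five, so the third-order theorem of [7] does not apply. Moreover, from order four on, stability of all linear members of a slope-restricted class does not in general imply nonlinear stability [12].

In this paper, we determine the exact bound without velocity measurement for the bandwidth parameterization of [8], in which the feedback law is critically damped (Theorem 1). No restriction is placed on the size of the Lipschitz constants or on the ratio of the two bandwidths. We also obtain an exponential error estimate, which covers references and disturbances that do not converge. For other feedback gains, we determine the bound to leading order for large Lipschitz constants (Theorem 2).

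The main tool is an integral inequality (Lemma 1), which yields a frequency criterion for nonlinearities depending jointly on position and velocity (Theorem 3). It plays the role that the multipliers of Zames and Falb [13] play for functions of one variable. Its proof uses a planar storage function obtained from a Hamilton–Jacobi equation, a device introduced for PID control in [7]. Our inequality uses the derivative bounds on both sides, and a lower bound is indispensable here (Remark 2).

Section 2 describes the problem, Section 3 states the results, and Section 4 gives two examples. Section 5 concludes. The proofs are in Appendix A.

## 2 Problem Description

Consider the scalar system
$$\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,t)+u,\tag{1}$$
where $f$ is unknown and $x_1$ should track a $C^2$ reference $r(t)$. We treat the three usual ESOs. They have order $m=1,2,3$, and all their poles are at $-\omega_o<0$.

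For $m=1$, both states are measured, as in [1]:
$$\hat x_1=x_1,\quad \hat x_2=x_2,\quad \hat f=\xi+\omega_ox_2,\quad \dot\xi=-\omega_o(\hat f+u).\tag{2a}$$
For $m=2$, only $x_1$ is measured:
$$\hat x_1=x_1,\quad \hat x_2=\xi_1+2\omega_ox_1,\quad \hat f=\xi_2+\omega_o^2x_1,\quad \dot\xi_1=\hat f+u-2\omega_o\hat x_2,\quad \dot\xi_2=-\omega_o^2\hat x_2.\tag{2b}$$
For $m=3$, again only $x_1$ is measured:
$$\dot{\hat x}_1=\hat x_2+3\omega_o(x_1-\hat x_1),\quad \dot{\hat x}_2=\hat f+u+3\omega_o^2(x_1-\hat x_1),\quad \dot{\hat f}=\omega_o^3(x_1-\hat x_1).\tag{2c}$$
In each case the ADRC law is
$$u=-k_{ap}(\hat x_1-r)-k_{ad}(\hat x_2-\dot r)-\hat f+\ddot r,\qquad k_{ap},k_{ad}>0.\tag{3}$$

Put $e=x_1-r$ and $\tilde x_i=x_i-\hat x_i$. Then
$$\ddot e+k_{ad}\dot e+k_{ap}e=k_{ap}\tilde x_1+k_{ad}\tilde x_2+f-\hat f,$$
and the observer equations become
$$\begin{aligned}
m=1:&\quad \dot{\hat f}=\omega_o(f-\hat f);\\
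m=2:&\quad \dot{\tilde x}_2=f-\hat f-2\omega_o\tilde x_2,\quad \dot{\hat f}=\omega_o^2\tilde x_2;\\
m=3:&\quad \dot{\tilde x}_1=\tilde x_2-3\omega_o\tilde x_1,\quad \dot{\tilde x}_2=f-\hat f-3\omega_o^2\tilde x_1,\quad \dot{\hat f}=\omega_o^3\tilde x_1.
\end{aligned}$$
Let $\zeta\in\mathbb R^{m+2}$ consist of $e$, $\dot e$ and these $m$ variables, with $\hat f$ last. Let $\mathbf n$ be the last coordinate vector. Since $f$ and $\hat f$ enter the right-hand sides only through $f-\hat f$, the closed loop has the form
$$\dot\zeta=\mathbf M\zeta+\mathbf bf,\qquad \mathbf M\mathbf n=-\mathbf b.\tag{4}$$
The characteristic polynomial of $\mathbf M$ is
$$\chi_m(s)=(s+\omega_o)^m(s^2+k_{ad}s+k_{ap}).$$
Taking Laplace transforms shows that the transfer function from $f$ to $e$ is $1/Z_m$, where
$$Z_m(s)=\frac{\chi_m(s)}{sN_m(s)},\qquad
\begin{aligned}&N_1=1,\qquad N_2=s+2\omega_o+k_{ad},\\ &N_3=s^2+(3\omega_o+k_{ad})s+3\omega_o^2+3\omega_ok_{ad}+k_{ap}.\end{aligned}\tag{5}$$
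Each $N_m$ is Hurwitz, and $\chi_m=s^3N_m+c_2s^2+c_1s+c_0$ with
$$c_0=\omega_o^mk_{ap},\quad c_1=\omega_o^mk_{ad}+m\omega_o^{m-1}k_{ap},\quad c_2=\omega_o^m+m\omega_o^{m-1}k_{ad}+\tbinom m2\omega_o^{m-2}k_{ap}.\tag{6}$$

In the variables $\hat x_1-r$, $\hat x_2-\dot r$, $\hat f$, the controller is a time-invariant linear system from $e$ to $u-\ddot r$. Its zero-state response is the filtered PID law
$$u=\ddot r-C_m(s)e,\qquad C_m(s)=Z_m(s)-s^2=\frac{c_2s^2+c_1s+c_0}{sN_m(s)}.\tag{7}$$
For $m=1$ this is the parameter formula of [1]. For the filtered form, compare [9].

## 3 Main Results

Fix $L_1,L_2,L_3>0$. We consider uncertainties $f=h(x_1,x_2)+w(t)$, where $w$ is continuous and
$$|h(x_1,x_2)-h(x_1',x_2')|\le L_1|x_1-x_1'|+L_2|x_2-x_2'|.\tag{8}$$
Closed-loop solutions then exist for all $t\ge0$ and are unique. The class $\mathcal F$ of [1] consists of those $f$ for which, in addition, $h\in C^1$, $|w|\le L_3$, $|\dot w|\le L_3$, and $w(t)$ converges.

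We call $\omega_o$ **admissible** if
$$\lim_{t\to\infty}x_1(t)=y^{**},\qquad \lim_{t\to\infty}x_2(t)=0$$
for every $f\in\mathcal F$, all initial states, and every reference with a finite limit $y^{**}$ and $\dot r\to0$. This includes the references of [1]. The best possible lower bound to the bandwidth is
$$\omega_m^\sharp=\inf\{\bar\omega\ge0:\ \text{every }\omega_o>\bar\omega\text{ is admissible}\}.$$

To describe the tracking performance, put
$$E(t)=\big|\zeta(t)-[h(r(t),0)+w(t)]\mathbf n\big|,\qquad
\varepsilon(t_0)=\sup_{t\ge t_0}|\dot r(t)|+\sup_{t,t'\ge t_0,\ |t-t'|\le1}|w(t)-w(t')|.$$
We say that the loop **tracks exponentially** if there are $C_0,\lambda_0>0$ such that
$$E(t)\le C_0\,\mathrm e^{-\lambda_0(t-t_0)}E(t_0)+C_0\,\varepsilon(t_0),\qquad t\ge t_0\ge0,\tag{9}$$
for all $h$ satisfying (8), all continuous $w$, all references and all initial states.

Estimate (9) gives $e\to0$, $x_2\to0$ and $\hat f-f\to0$ whenever $\varepsilon(t_0)\to0$. In particular, it implies admissibility. It also gives bounded errors whenever $\dot r$ and $\dot w$ are bounded.

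### 3.1 The best lower bound to the bandwidth of the ESO

For the linear plant $h=L_1x_1+L_2x_2$, the closed-loop characteristic polynomial is
$$p_m(s)=\chi_m(s)-sN_m(s)(L_1+L_2s).\tag{10}$$
Let $H_m(\omega_o)$ be its Hurwitz determinant of order $m+1$. This is a polynomial in $\omega_o$.

**Theorem 1 (Tracking Performance).** *Consider the system (1)–(3) in either of the following cases:*

- *$m\in\{2,3\}$, $k_{ap}=\omega_c^2$ and $k_{ad}=2\omega_c$, where $\omega_c>0$ is arbitrary;*
- *$m=1$, and $k_{ap},k_{ad}>0$ are arbitrary.*

*Then, for every $\omega_o>0$, the following are equivalent:*

*(i) $\omega_o$ is admissible;*

*(ii) $p_m$ is Hurwitz;*

*(iii) the loop tracks exponentially.*

*Moreover,*
$$\omega_m^\sharp=\max\big(\{0\}\cup\{\omega>0:H_m(\omega)=0\}\big).\tag{11}$$

**Remark 1.** For $m=1$, condition (ii) is the gain condition of [7], and the equivalence of (i) and (ii) for constant $r$ and $w$ is due to that paper. We include this case to show that Theorem 1 contains [1, Theorem 1]. The main contribution is the cases $m=2,3$. The proof of necessity uses only $r\equiv0$ and zero initial states, so it also applies under the initialization used in [1].

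**Remark 2.** For $m=2,3$, condition (8) cannot be replaced by the one-sided bounds of [7]. Take $h=-Kx_1+L_2x_2$ and let $K\to\infty$. Then $m$ closed-loop poles tend to the zeros of $sN_m$, whose sum is $-m\omega_o-k_{ad}$. The sum of all poles is $L_2-m\omega_o-k_{ad}$. Hence the sum of the other two tends to $L_2>0$, and the loop becomes unstable.

For $m=2$, some restriction on the gains is needed in Theorem 1 (Example 2). The next theorem holds for all positive gains. Define
$$R=\frac{\omega_o^m}{N_m(0)},\qquad L=\max\Big\{\frac{L_1}{k_{ad}},\,L_2\Big\}.$$

**Theorem 2 (Arbitrary Feedback Gains).** *Let $m\in\{1,2,3\}$ and $k_{ap},k_{ad},\omega_o>0$.*

*(i) If $R\ge L+2\sqrt{k_{ap}R/k_{ad}}$, then the loop tracks exponentially.*

*(ii) If $\omega_o$ is admissible, then $p_m$ is Hurwitz and $R>L-k_{ad}-k_{ap}/k_{ad}$.*

*Consequently $\omega_m^\sharp$ is finite, and $\omega_m^\sharp=mL+O(\sqrt L)$ as $L\to\infty$ with $k_{ap},k_{ad}$ fixed.*

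Thus, for large uncertainty, giving up the velocity sensor asymptotically doubles the required bandwidth with the reduced-order ESO and triples it with the full-order ESO.

### 3.2 A frequency criterion

The sufficiency parts of both theorems come from the following inequality.

**Lemma 1.** *Let $a,b>0$, and let $g:\mathbb R^2\to\mathbb R$ satisfy $|g(x,v)-g(x',v')|\le a|x-x'|+b|v-v'|$. For $e\in C^1[0,T]$, define $\gamma$ by*
$$b\dot\gamma+a\gamma=g(e,\dot e),\qquad a\gamma(0)=g(e(0),0).$$
*Then $\int_0^T\dot\gamma^2\,dt\le\int_0^T\dot e^2\,dt$.*

Equality holds for $g=ax+bv$, since then $\gamma=e$.

**Theorem 3.** *Let $m\in\{1,2,3\}$ and $k_{ap},k_{ad},\omega_o>0$. The loop tracks exponentially if there are real numbers $A,B$ such that*
$$|Z_m(j\nu)+A+jB\nu|^2>(L_1+|A|)^2+(L_2+|B|)^2\nu^2\qquad\text{for all }\nu>0.\tag{12}$$

### 3.3 A tuning rule for filtered PID

The controller (7), started from rest, is the ADRC with a particular initial observer state. Theorem 1 and Remark 1 therefore give the following rule.

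**Corollary 1.** *Let $m\in\{2,3\}$, and tune (7) by (5) and (6) with $k_{ap}=\omega_c^2$ and $k_{ad}=2\omega_c$. Started from rest, this controller achieves $x_1\to y^{**}$ and $x_2\to0$ for all $f\in\mathcal F$, all initial plant states and all references with $r\to y^{**}$, $\dot r\to0$, if and only if $p_m$ is Hurwitz. In particular, it does so for every $\omega_o>\omega_m^\sharp$.*

## 4 Examples

**Example 1.** The simulations of [1] use $k_{ap}=k_{ad}=4$, so $\omega_c=2$, and their plants satisfy (8) with $L_1=L_2=6$. The bound reported there is $\omega_o^*=6$. Writing $\omega=\omega_o$, we have
$$\begin{aligned}
p_1&=s^3+(\omega-2)s^2+(4\omega-2)s+4\omega,\\
p_2&=s^4+(2\omega-2)s^3+(\omega^2-4\omega-26)s^2+(4\omega^2-4\omega-24)s+4\omega^2,\\
p_3&=s^5+(3\omega-2)s^4+(3\omega^2-6\omega-26)s^3+(\omega^3-6\omega^2-78\omega-48)s^2\\
&\quad+(4\omega^3-6\omega^2-72\omega-24)s+4\omega^3.
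\end{aligned}$$
Formula (11) gives $\omega_1^\sharp=(7+\sqrt{33})/4\approx3.19$ and, numerically, $\omega_2^\sharp\approx10.5$ and $\omega_3^\sharp\approx17.5$. The value $\omega_o=10$ used in [1] is admissible for $m=1$, but not for $m=2$ or $m=3$.

**Example 2.** Let $m=2$, $\omega_o=10$, $k_{ap}=1/2$, $k_{ad}=20$, $L_1=40$ and $L_2=11$. Then $p_2=s^4+29s^3+20.5s^2+410s+50$ is Hurwitz. However, the plant $h=11x_2$ belongs to the class and gives $s^4+29s^3+60.5s^2+2010s+50$. This is not Hurwitz, because $29\cdot60.5<2010$. So the single test of Theorem 1 can fail for strongly overdamped gains.

## 5 Conclusion

For the uncertainty class of [1] and a critically damped feedback law, one Hurwitz test decides global tracking by ADRC without velocity measurement. It yields the smallest lower bound to the ESO bandwidth and an exact tuning rule for the associated filtered PID controllers. For other gains, the bound is determined to leading order for large Lipschitz constants. An exact description of the admissible bandwidths for all gains, when $m=2,3$, remains open.

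## References

1. Zhong S, Huang Y, Guo L. A parameter formula connecting PID and ADRC. arXiv:1910.14283, 2019.
2. Han J. From PID to active disturbance rejection control. IEEE Trans Ind Electron, 2009, 56: 900–906.
3. Zhao C, Guo L. PID controller design for second order nonlinear uncertain systems. Sci China Inf Sci, 2017, 60(2).
4. Zhang J, Guo L. Theory and design of PID controller for nonlinear uncertain systems. IEEE Control Syst Lett, 2019, 3: 643–648.
5. Yao S. A less conservative sufficient condition for PID stabilization of scalar second-order nonlinear uncertain systems. arXiv:2606.03213, 2026.
6. Zhao C. Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130, 2026.
7. Zhao C, Zhu J, Guo L. Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703, 2026.
8. Gao Z. Scaling and bandwidth-parameterization based controller tuning. Proc American Control Conference, 2003: 4989–4996.
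9. Jin H, Song J, Lan W, Gao Z. On the characteristics of ADRC: a PID interpretation. Sci China Inf Sci, 2020, 63(10).
10. Zhao C, Guo L. Extended PID control of nonlinear uncertain systems. arXiv:1901.00973, 2019.
11. Qi X, Li J, Xia Y, Gao Z. On the robust stability of active disturbance rejection control for SISO systems. Circuits Syst Signal Process, 2017, 36.
12. Bernat J, Llibre J. Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3. Dyn Contin Discrete Impuls Syst, 1996, 2: 337–379.
13. Zames G, Falb P L. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J Control, 1968, 6: 89–108.
14. Crandall M G, Lions P-L. Two approximations of solutions of Hamilton–Jacobi equations. Math Comp, 1984, 43: 1–19.
15. Gantmacher F R. The Theory of Matrices, Vol. 2, Chapter XV. Chelsea, 1959.

## Appendix A

### Proof of Lemma 1

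After rescaling time by $a/b$ and dividing $g$ by $a$, we may assume $a=b=1$. Only the values of $g$ on a compact set occur. Truncating $g$, we may also assume $|g|\le M$.

*Step 1. A monotone scheme.* We use the Lax–Friedrichs scheme (compare [14]) for the equation $V_y=(y-g(x,V_x))_+$. For $\epsilon>0$, put
$$\Phi(x,y,p,q)=\frac{p+q}2+\epsilon\Big(y-g\Big(x,\frac{p-q}{2\epsilon}\Big)\Big)_+.$$
The Lipschitz bound in the second argument of $g$ makes $\Phi$ nondecreasing in $p$ and in $q$. The bound in the first argument gives $\Phi(x\pm\epsilon,y+\epsilon,p,q)\ge\Phi(x,y,p,q)$.

Define a measurable function $V^\epsilon\ge0$ on $\mathbb R^2$ by setting $V^\epsilon=0$ for $y\le-M$ and
$$V^\epsilon(x,y+\epsilon)=\Phi\big(x,y,V^\epsilon(x+\epsilon,y),V^\epsilon(x-\epsilon,y)\big).$$
This recursion holds for all $y$, since both sides vanish when $y+\epsilon\le-M$. We claim that
$$V^\epsilon(x\pm\epsilon,y+\epsilon)\ge V^\epsilon(x,y)\quad\text{for all }x,y.\tag{A1}$$
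This is clear for $y\le-M$. The two properties of $\Phi$ carry it from level $y$ to level $y+\epsilon$, which proves the claim.

Put
$$P^\epsilon=\frac{V^\epsilon(x+\epsilon,y)-V^\epsilon(x-\epsilon,y)}{2\epsilon},\qquad
Q^\epsilon=\frac{2V^\epsilon(x,y+\epsilon)-V^\epsilon(x+\epsilon,y)-V^\epsilon(x-\epsilon,y)}{2\epsilon}.$$
The recursion and (A1) give
$$|P^\epsilon|\le Q^\epsilon=(y-g(x,P^\epsilon))_+\le(y+M)_+,\qquad 0\le V^\epsilon\le\tfrac12(y+M)_+^2.\tag{A2}$$

Suppose $y<g(x,0)$. If $Q^\epsilon>0$, then $Q^\epsilon<g(x,0)-g(x,P^\epsilon)\le|P^\epsilon|$, contrary to (A2). Hence $P^\epsilon=Q^\epsilon=0$.

Suppose $y>g(x,0)$. If $Q^\epsilon=0$, then $P^\epsilon=0$, and (A2) gives the contradiction $Q^\epsilon>0$. Hence $Q^\epsilon=y-g(x,P^\epsilon)$. For any $v\in\mathbb R$, the quantity $G=g(x,v)-y$ therefore satisfies $|G+Q^\epsilon|\le|v-P^\epsilon|$. Squaring and using $|P^\epsilon|\le Q^\epsilon$, we obtain
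$$2vP^\epsilon+2GQ^\epsilon\le v^2-G^2.\tag{A3}$$

*Step 2. The storage function.* By (A2), along a sequence $\epsilon\to0$ the functions $V^\epsilon,P^\epsilon,Q^\epsilon$ converge weak-$*$ in $L^\infty$ on bounded sets to some $V,P,Q$. Moving the difference quotients onto test functions shows that $P=V_x$ and $Q=V_y$ as distributions. So $V\ge0$ has a locally Lipschitz representative.

The gradient of $V$ vanishes almost everywhere on the connected open set $\{y<g(x,0)\}$, and $V=0$ for $y<-M$. Thus $V=0$ on $\{y\le g(x,0)\}$. Since (A3) is linear in $(P^\epsilon,Q^\epsilon)$, for each $v$ it holds for $(V_x,V_y)$ almost everywhere on $\{y>g(x,0)\}$.

Let $\tilde V$ be constructed in the same way from $-g$, and put $S(x,y)=V(x,y)+\tilde V(x,-y)$. Then $S$ is nonnegative and locally Lipschitz, and it vanishes on the graph $y=g(x,0)$. For each $v$,
$$2vS_x+2(g(x,v)-y)S_y\le v^2-(g(x,v)-y)^2\quad\text{a.e. in }\mathbb R^2.\tag{A4}$$

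*Step 3. Integration.* Since $g$ is Lipschitz and $\nabla S$ is locally bounded, the mollification of $S$ at scale $\epsilon$ satisfies (A4) at every point, up to an error $O(\epsilon)$ that is uniform for bounded $(x,y,v)$. Substitute $(x,y,v)=(e,\gamma,\dot e)$, so that $g(x,v)-y=\dot\gamma$. Integrating and letting $\epsilon\to0$ gives
$$\int_0^T(\dot e^2-\dot\gamma^2)\,dt\ge2S(e(T),\gamma(T))-2S(e(0),\gamma(0))=2S(e(T),\gamma(T))\ge0.\qquad\blacksquare$$

### Proof of Theorem 3

Below, $C$ denotes constants depending only on the controller and on $L_1,L_2,A,B$.

*Step 1. The autonomous loop.* Consider
$$\dot\zeta=\mathbf M\zeta+\mathbf b\,g_0(e,\dot e),\tag{A5}$$
where $g_0$ satisfies (8) and $g_0(0,0)=0$. Put $a=L_1+|A|$, $b=L_2+|B|$ and $g(x,v)=g_0(x,v)+Ax+Bv$. Then $g$ satisfies the hypothesis of Lemma 1, and
$$\dot\zeta=\mathbf M_1\zeta+\mathbf b\,g(e,\dot e),\qquad \mathbf M_1=\mathbf M-\mathbf b\,(A,B,0,\dots,0).\tag{A6}$$

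For $0\le\vartheta\le1$, the polynomial $\chi_m+\vartheta sN_m(A+Bs)$ is monic of degree $m+2$ and does not vanish at $0$. It has no other imaginary root, because (12) implies $|Z_m(j\nu)+A+jB\nu|>|A+jB\nu|$. It is Hurwitz for $\vartheta=0$, and hence for $\vartheta=1$. Thus $\mathbf M_1$ is Hurwitz.

Let $\gamma$ be as in Lemma 1, so that $|\gamma(0)|\le|e(0)|$. The vector $\bar\zeta=\zeta-a\gamma\mathbf n$ still has first components $e,\dot e$. Since $\mathbf M_1\mathbf n=-\mathbf b$,
$$\dot{\bar\zeta}=\mathbf M_1\bar\zeta+(b\mathbf b-a\mathbf n)\dot\gamma.\tag{A7}$$
The transfer function from $\dot\gamma$ to $\dot e$ in (A7) is $(a+bs)/(Z_m+A+Bs)$. It vanishes at $0$ and at $\infty$, so by (12) its $H^\infty$ norm $\theta$ is less than $1$. With norms taken in $L^2[0,T]$, Lemma 1 gives
$$\|\dot\gamma\|\le\|\dot e\|\le\theta\|\dot\gamma\|+C|\zeta(0)|.$$
Hence $\|\dot\gamma\|\le C|\zeta(0)|$. Equation (A7) gives the same bound for $\|e\|$ and $\|\dot e\|$, and so for $\|g(e,\dot e)\|$. Then (A6) gives $\|\zeta\|\le C|\zeta(0)|$, uniformly in $T$.

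We finish this step with Datko's classical argument. Since $|\dot\zeta|\le C|\zeta|$, integrating $\frac d{dt}|\zeta|^2$ gives $|\zeta(T)|\le C|\zeta(0)|$. By autonomy, $|\zeta(T)|\le C|\zeta(t)|$ for $t\le T$. Therefore
$$T|\zeta(T)|^2\le C\|\zeta\|^2\le C|\zeta(0)|^2.$$
We may thus fix $T$, independent of $g_0$, such that $|\zeta(T)|\le|\zeta(0)|/2$ for all solutions of (A5).

*Step 2. Varying references and disturbances.* Let $\phi(t)=h(r(t),0)+w(t)$, and fix $t_1\ge t_0$. By (4), the vector $\zeta-\phi(t_1)\mathbf n$ solves (A5) with
$$g_0(x,v)=h(r(t_1)+x,v)-h(r(t_1),0)$$
and an additional input $\mathbf b\Delta(t)$. On $[t_1,t_1+T]$,
$$|\Delta(t)|\le L_1|r(t)-r(t_1)|+L_2|\dot r(t)|+|w(t)-w(t_1)|\le C\varepsilon(t_0).$$
Likewise $|\phi(t)-\phi(t_1)|\le C\varepsilon(t_0)$. Comparing with the unperturbed solution by Gronwall's inequality, we get
$$E(t)\le CE(t_1)+C\varepsilon(t_0)\ \text{ on }[t_1,t_1+T],\qquad E(t_1+T)\le\tfrac12E(t_1)+C\varepsilon(t_0).$$
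Iteration gives (9). $\blacksquare$

### Proof of Theorem 2

Write $q=k_{ap}$, $d=k_{ad}$, $\omega=\omega_o$, $\tau=\nu^2$ and $N_m=n_0+n_1s+n_2s^2$. By (5), $n_0\ge\omega n_1$ and $n_0\ge\omega^2n_2$.

(i) These two inequalities give $|N_m(j\nu)|^2\le n_0^2(1+\tau/\omega^2)^m$. Hence
$$|Z_m(j\nu)|^2\ge R^2\,\frac{(q-\tau)^2+d^2\tau}{\tau}>R^2(\tau+d^2-2q).\tag{A8}$$
Next,
$$\operatorname{Re}C_m(j\nu)=\frac{c_1n_0-c_0n_1+(c_2n_1-c_1n_2)\tau}{(n_0-n_2\tau)^2+n_1^2\tau}.$$
By (6),
$$c_1n_0-c_0n_1\ge\omega^mdn_0=Rdn_0^2,\qquad c_2n_1-c_1n_2\ge\omega^{m-1}dn_1\ge Rdn_1^2.$$
For $m=3$, the second estimate uses $c_1\le n_1(\omega^3+\omega q)$. So $\operatorname{Re}C_m\ge Rd$ unless $m=3$ and $\tau>2n_0$. In that case $\operatorname{Re}C_m>0>Rd-\tau$, because $Rd\le\omega^2/3<n_0$. In all cases,
$$\operatorname{Re}Z_m(j\nu)\ge Rd-2\tau.\tag{A9}$$

Take $B=0$ and $A=(R^2-L^2)/4>0$. By (A8), (A9), $L_1\le dL$ and $L_2\le L$, the left side of (12) minus the right side exceeds
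$$\begin{aligned}
&(R^2-L^2)(\tau+d^2)-2qR^2+2A\big(d(R-L)-2\tau\big)\\
&\qquad=(R^2-L^2)\Big(d^2+\frac{d(R-L)}2\Big)-2qR^2\ge\frac R2\big[d(R-L)^2-4qR\big]\ge0.
\end{aligned}$$
So Theorem 3 applies.

(ii) Take $f=L_1x_1+L_2x_2+L_3\in\mathcal F$, $r\equiv0$ and zero initial states. The Laplace transform of $e$ is $L_3N_m/p_m$. Since $e\to0$ and $N_m$ is Hurwitz, $p_m$ is Hurwitz.

Its coefficients of $s$ and $s^2$ are therefore positive, so $c_1>L_1n_0$ and $c_2>L_2n_0$. As $n_0\ge m\omega^{m-1}$ and $n_0\ge\binom m2\omega^{m-2}d$, formula (6) gives
$$L_1/d<R+q/d,\qquad L_2<R+d+q/d.$$

Finally, $R$ is increasing in $\omega$, and $R=\omega/m+O(1)$. Together with (i) and (ii), this proves the assertions about $\omega_m^\sharp$. $\blacksquare$

### Proof of Theorem 1

We first give conditions on the controller alone under which the frequency criterion reaches the linear stability boundary.

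**Lemma 2.** *Let $\sigma\in\{0,1\}$, $n,z_0,z_1,z_2>0$, $\delta=n^2-2\sigma>0$ and*
$$Z(s)=s^2+\frac{z_0}s+z_1+\frac{s(z_2-\sigma z_1s)}{1+ns+\sigma s^2}.$$
*Put $\alpha=\sigma(z_2+nz_1)$, $\beta=\sigma z_1$ and $y=nz_2+\beta$. Suppose that there are numbers*
$$0<\rho\le1-y,\qquad \lambda\ge\alpha+\delta z_2,\qquad \kappa\ge\beta+y\max\{1,\delta\}$$
*satisfying*
$$z_2\le(2-\rho)\delta\lambda,\tag{C1}$$
$$\lambda z_1^2/z_0+z_0\kappa^2/\lambda\le\rho^2,\tag{C2}$$
$$2\lambda z_2+\kappa z_2^2/(2\rho)\le\rho^2.\tag{C3}$$
*If $Z(j\nu_*)=\bar L_1+jL_2\nu_*$ with $\nu_*,\bar L_1,L_2>0$, then there are $a\ge\bar L_1$ and $b\ge L_2$ such that*
$$|Z(j\nu)+a-\bar L_1+j(b-L_2)\nu|^2\ge a^2+b^2\nu^2\qquad\text{for all }\nu>0.\tag{A10}$$

*Proof.* Put $\tau=\nu^2$ and $D=1+\delta\tau+\sigma\tau^2$. Let $\tau_*=\nu_*^2$ and $D_*=D(\tau_*)$. Then $Z(j\nu)-\bar L_1-jL_2\nu=U+jW/\nu$, where
$$U=z_1-\bar L_1-\tau+\tau\frac{y-\beta\tau}D,\qquad W=-z_0-L_2\tau+\tau\frac{z_2-\alpha\tau}D.$$
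Both functions vanish at $\tau_*$. The left side of (A10) minus the right side is $U^2+W^2/\tau+2aU+2bW$. So it suffices to arrange
$$U^2+2aU+2bW\ge0\qquad(\tau\ge0).\tag{A11}$$

*Step 1. A lower bound for $U^2$.* The function $\tau^2/D$ is increasing. The difference quotient of $\tau/D$ between $\tau$ and $\tau_*$ is $(1-\sigma\tau\tau_*)/(DD_*)$. Hence
$$\frac{U(\tau)}{\tau_*-\tau}\ge1-\frac{1-\rho_*}D,\qquad\text{where }\rho_*=1-\frac{1-\rho}{D_*}\in[\rho,1).$$
In particular,
$$-U'(\tau_*)\ge\rho,\qquad 0<\rho_*\tau_*\le U(0)=z_1-\bar L_1<z_1.\tag{A12}$$
Since $1/D\ge2-D$, we have
$$D\Big(1-\frac{1-\rho_*}D\Big)^2\ge\rho_*^2+\rho_*(2-\rho_*)(D-1).$$
Therefore
$$U^2\ge\frac{(\tau-\tau_*)^2}D\big[\rho_*^2+\rho(2-\rho)\delta\tau\big].\tag{A13}$$

*Step 2. The tangent direction.* Let $-\kappa_*$ and $-\lambda_*$ be the derivatives at $\tau_*$ of $(y-\beta\tau)/D$ and $(z_2-\alpha\tau)/D$. Explicitly,
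$$\kappa_*=\frac{\beta(1-\sigma\tau_*^2)+y(\delta+2\sigma\tau_*)}{D_*^2},\qquad
\lambda_*=\frac{\alpha(1-\sigma\tau_*^2)+z_2(\delta+2\sigma\tau_*)}{D_*^2}.$$
We have $\delta+2\sigma\tau\le\max\{1,\delta\}D^2$. This is immediate if $\sigma=0$ or $\delta\ge1$. Otherwise it follows from $D^2-\delta-2\tau\ge(1-\delta)(1-2\tau+2\tau^2)>0$. Thus $\kappa_*\le\kappa$.

Condition (C1) implies $z_2\le\delta\lambda/\rho$. Also $\rho_*D_*\ge\rho+\delta\tau_*$. Hence
$$\lambda_*\le\frac{\lambda+2z_2\tau_*}{D_*^2}\le\frac{\lambda(\rho+\delta\tau_*)^2}{\rho^2D_*^2}\le\frac{\lambda\rho_*^2}{\rho^2}.$$
By (A12) and (C2), $\tau_*^2\lambda_*<\lambda z_1^2/\rho^2\le z_0$. So $W'(\tau_*)=z_0/\tau_*-\tau_*\lambda_*>0$, and
$$\mu:=-W'(\tau_*)/U'(\tau_*)>0.$$
Since $(\tau/D)'\le1$ and $(\tau^2/D)'\ge0$, we also have $W'\le z_2-L_2$. With (A12), this gives
$$\rho\mu+L_2\le z_2.\tag{A14}$$

*Step 3. The choice of $a$ and $b$.* The polynomial $D(\mu U+W)$ has degree at most three and a double zero at $\tau_*$. Its cubic coefficient is $-\sigma(\mu+L_2)$. Thus, for some constant $\ell$,
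$$\mu U+W=-\frac{(\tau-\tau_*)^2}D\big[\ell+\sigma(\mu+L_2)\tau\big].\tag{A15}$$
Write $\mu U+W=-\ell\tau_*^2+\tau\psi(\tau)$. The double zero gives $\psi(\tau_*)=\ell\tau_*=-\tau_*\psi'(\tau_*)$. Hence
$$\ell=-\psi'(\tau_*)=\lambda_*+\mu\kappa_*\le(\lambda+\mu\kappa)\rho_*^2/\rho^2.$$
Choose
$$b=\frac{\rho^2}{2(\lambda+\mu\kappa)},\qquad a=\mu b.$$
Then $2b\ell\le\rho_*^2$. By (A14) and (C1),
$$2b(\mu+L_2)\le\rho z_2/\lambda\le\rho(2-\rho)\delta.$$
Now (A13) and (A15) give (A11).

*Step 4. The sizes of $a$ and $b$.* By (A14) and (C3),
$$2L_2(\lambda+\mu\kappa)\le2\lambda z_2+\frac{2\kappa L_2(z_2-L_2)}\rho\le2\lambda z_2+\frac{\kappa z_2^2}{2\rho}\le\rho^2.$$
So $b\ge L_2$.

Suppose that $a<\bar L_1$. Then $0<U(0)+a<z_1$, and (A11) at $\tau=0$ gives $2bz_0\le(U(0)+a)^2-a^2<z_1^2-a^2$. Consequently
$$\rho^2=2b\lambda+2a\kappa<\frac{\lambda(z_1^2-a^2)}{z_0}+2a\kappa\le\frac{\lambda z_1^2}{z_0}+\frac{z_0\kappa^2}\lambda,$$
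contrary to (C2). Hence $a\ge\bar L_1$. $\square$

**Lemma 3.** *Let $m\in\{2,3\}$, $k_{ap}=\omega_c^2$ and $k_{ad}=2\omega_c$, with $\omega_o,\omega_c>0$ and $N_m(0)=1$. Then $Z_m$ has the form in Lemma 2, and numbers $\rho,\lambda,\kappa$ as required there exist.*

*Proof.* Here $N_m=1+ns+\sigma s^2$ with $\sigma=m-2$. By (7), $Z_m$ has the stated form with
$$z_0=c_0,\qquad z_1=c_1-nz_0,\qquad z_2=c_2-nz_1-\sigma z_0.$$

*The case $m=2$.* We have $n=\delta=1$ and $\omega_o+\omega_c=1/2$. With $v=\omega_o\omega_c\le1/16$, we get $\chi_2=(s^2+s/2+v)^2$. Hence
$$z_0=v^2,\qquad z_1=v(1-v),\qquad y=z_2=(\tfrac12+v)^2<\tfrac13.$$
Take $\rho=2/3$ and $\lambda=\kappa=1/3$. The left sides of (C1)–(C3) are at most $1/3$, $1/3$ and $1/4$. Each right side equals $4/9$.

*The case $m=3$.* Put $k=\omega_c/\omega_o$ and $J=3+6k+k^2$, so that $\omega_o=J^{-1/2}$. Then
$$n=\frac{3+2k}{J^{1/2}},\quad \delta=\frac{3+2k^2}J,\quad c_0=\frac{k^2}{J^{5/2}},\quad c_1=\frac{k(2+3k)}{J^2},\quad c_2=\frac{1+6k+3k^2}{J^{3/2}}.$$
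Let
$$\eta=\frac{nc_0}{c_1}=\frac{k(3+2k)}{(2+3k)J}.$$
The identities
$$\begin{gathered}
2(3+2k)^2-5J=3(k-1)^2,\qquad 4J-(3+2k)^2=3+12k,\\
(2+3k)J-10k(3+2k)=3(k-1)^2(k+2),\\
J^2-20k(2+3k)=(k-1)^2(k^2+14k+9),\\
4J^2-3(3+2k)(2+3k)^2=12k+k^2(15-6k+4k^2)
\end{gathered}$$
give, in order,
$$\tfrac52\le n^2\le4,\qquad \eta\le\tfrac1{10},\qquad c_1\le\tfrac1{20},\qquad nc_1^2/c_0\le\tfrac43.$$
Since $z_1=c_1(1-\eta)$ and $nz_0=\eta c_1$, it follows that
$$0<z_1\le\tfrac1{20},\qquad nz_0\le\tfrac1{200},\qquad nz_1^2/z_0\le\tfrac43(1-\eta)^2.\tag{A16}$$
Also $z_2>c_2-nc_1=3J^{-5/2}(1+3k+k^2)^2>0$.

Next,
$$y=nc_2-c_1[1+\delta(1-\eta)]\le nc_2-c_1(1+\tfrac9{10}\delta),\qquad \frac{\alpha+\delta z_2}n=\Big(1-\frac1{n^2}\Big)y+\frac{z_1}{n^2}.$$
Direct expansion gives
$$\frac13+\eta-nc_2+c_1\Big(1+\frac{9\delta}{10}\Big)=\frac{k\,[54+252k+405k^2+k^3(108-54k+80k^2)+30k^6]}{30(2+3k)J^3},$$
$$\frac4{15}-\Big(\frac13+\eta\Big)\Big(1-\frac1{n^2}\Big)=\frac{(36-36k+54k^2)+k^3(84-16k+3k^2)}{15(2+3k)(3+2k)^2J}.$$
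The three quadratics in parentheses have negative discriminants, so both expressions are positive. Therefore
$$y\le\tfrac13+\eta\le\tfrac{13}{30},\qquad \alpha+\delta z_2\le(\tfrac4{15}+\tfrac1{50})n<0.29\,n.$$
Since $1\le n\le2$, we have $\max\{1,\delta\}\le n$. Hence $\beta+y\max\{1,\delta\}\le\frac1{20}+\frac{13}{30}n\le\frac n2$. We may thus take
$$\rho=\tfrac23-\eta,\qquad \lambda=0.29\,n,\qquad \kappa=n/2.$$
Note that $\rho\ge17/30$, $\rho^2>0.32$ and $(1-\eta)/\rho\le27/17$.

For (C1), we have $\lambda\ge(1+\delta)z_2$ and $\delta\ge1/2$. So $(2-\rho)\delta\lambda\ge\frac43\cdot\frac34z_2=z_2$.

For (C2), (A16) gives
$$\frac{\lambda z_1^2}{z_0}\le0.29\cdot\frac43\Big(\frac{27}{17}\Big)^2\rho^2<0.976\rho^2,\qquad \frac{z_0\kappa^2}\lambda=\frac{nz_0}{1.16}<0.005<0.016\rho^2.$$

For (C3), we use $nz_2\le y\le13/30$ and $n>3/2$:
$$2\lambda z_2+\frac{\kappa z_2^2}{2\rho}\le0.58\,y+\frac{y^2}{4n\rho}<0.252+0.056<\rho^2.\qquad\square$$

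We now prove Theorem 1. The implication (iii)⇒(i) was noted after (9), and (i)⇒(ii) is part of Theorem 2. For (ii)⇒(iii), it suffices by Theorem 3 to verify (12).

Let $m\in\{2,3\}$. Multiplying $\nu,\omega_o,\omega_c,L_2,B$ by a positive constant, and $L_1,A$ by its square, preserves both (ii) and (12). So we may assume $N_m(0)=1$.

Increase $L_1$ in (10) until the polynomial first ceases to be Hurwitz, at a value $\bar L_1>L_1$. Such a value exists because the coefficient of $s$ eventually becomes negative. The constant term is $c_0>0$, so at $\bar L_1$ there is a root $j\nu_*$ with $\nu_*>0$. This means that $Z_m(j\nu_*)=\bar L_1+jL_2\nu_*$.

Take $a,b$ from Lemmas 2 and 3, and put $A=a-\bar L_1\ge0$ and $B=b-L_2\ge0$. Since $L_1+A<a$ and $L_2+B=b$, inequality (A10) implies (12).

Let $m=1$. Then (ii) says that $\mu:=c_2-L_2>0$ and $\mu(c_1-L_1)>c_0$. Choose $b=\max\{L_2,L_1/\mu\}$, $A=\mu b-L_1$ and $B=b-L_2$. The left side of (12) minus the right side equals
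$$|Z_1(j\nu)-L_1-jL_2\nu|^2+2b\,[\mu(c_1-L_1)-c_0]>0.$$

It remains to prove (11). By Theorem 2, $\omega_m^\sharp$ is finite. For $\omega_o>\omega_m^\sharp$, the polynomial $p_m$ is Hurwitz, so $H_m(\omega_o)>0$.

Suppose $\omega_m^\sharp>0$. The Hurwitz property is open and is equivalent to admissibility, so $p_m$ is not Hurwitz at $\omega_m^\sharp$. By continuity and $p_m(0)>0$, it has a pair of nonzero imaginary roots there. Orlando's formula [15] states that $H_m=\pm\prod_{i<l}(s_i+s_l)$, where the $s_i$ are the roots of $p_m$. Hence $H_m(\omega_m^\sharp)=0$, which proves (11). $\blacksquare$
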